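# How much damage can one wrong label do?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that fit label noise are known to be adversarially vulnerable, but the general guarantees need a sample that covers the data, which is exponentially large in high dimension. We ask whether the invariances of a convolutional network can do this covering in place of the sample. We consider all networks that compute features on patches and then pool them, with no restriction on width, depth or weights, and images drawn from weakly dependent Markov random fields. We determine, up to logarithmic factors, the radius at which fitting a *single* mislabelled image makes almost its entire class vulnerable. This radius has a sharp threshold. If the entropy of a patch is below the logarithm of the pooling area, one wrong label lets an adversary succeed by changing a vanishing fraction of the pixels, although the natural error can be negligible. If it is above, label noise can be fitted at no cost, up to the radius at which it defeats all interpolators.

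## 1 Introduction

A model can fit every training label, including the wrong ones, and still predict well on fresh data. Sanyal, Dokania, Kanade and Torr [1] showed that such overfitting is far less benign when test inputs are perturbed. A memorised wrong label is an adversarial example for the points around it, so once the mislabelled points cover the distribution, every interpolator is vulnerable. Paleka and Sanyal [2] extended this to all compactly supported distributions. They also showed that covering is needed: on a high-dimensional sphere, exponentially many noisy examples can be fitted robustly. Both papers look to inductive bias for the rest of the explanation, and the first uses a one-dimensional example to suggest that built-in invariances, such as translation invariance, are responsible.

This leads to a question that we have not seen asked. A classifier with invariances cannot memorise just one point. It must give the same wrong label to every input that it cannot tell apart from that point. *Can the invariances of a convolutional network spread one wrong label over a whole class, and if so, for which architectures and at what radius?*

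We answer this for networks with a pooling layer. Such a network sees only how often each patch occurs in each pooling region. We show that the radius is governed by the random fluctuation of these counts. The resulting lower bound on adversarial error needs only $O(1/\eta)$ examples at noise rate $\eta$, and it holds however large the network is.

**Summary of Theoretical Contributions**

1. We define an explicit quantity $\Psi$, which depends on the data and the architecture. Every pooled classifier that fits even one mislabelled example is vulnerable on almost all of its class at radius $\tilde O(\Psi)$.
2. Some pooled interpolator is as robust as the noise-free classifier at radius $\tilde\Omega(\Psi)$. For independent pixels this gives the exact exponent of the radius.
3. There is a sharp threshold when the entropy of a patch equals the logarithm of the pooling area. Above it, even translation-invariant interpolators lose nothing. The damage thus comes from pooling small patches over a large area, and not from translation invariance itself.
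4. For small enough patches, the attack needs to move each pixel by at most one grey level.

The proofs are in the appendix. The paper is theoretical, and we have not optimised the logarithmic factors.

## 2 Theoretical Setting

An *image* is an element of $\Sigma^V$, where $\Sigma=\{1,\dots,q\}$, $q\ge2$, and $V=(\mathbb Z/N\mathbb Z)^D$ has $n=N^D$ pixels. Distances between pixels are $\ell_\infty$ distances on the torus, and pixels at distance one are *neighbours*. The Hamming distance between images is $d$.

The class $y\in\{0,1\}$ is uniform, and the image is drawn from $\mu_y$. The training set $\mathcal S_m$ consists of $m$ independent examples, each with its label flipped independently with probability $\eta\in(0,1/2)$.

**Definition 1 (Natural and Adversarial Error).** The $\gamma$-adversarial error of $f$ on class $y$ is
$$\mathcal R_\gamma(f;y)=\mathbb P_{X\sim\mu_y}\big[\exists x':\ d(X,x')\le\gamma,\ f(x')\ne y\big].$$
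We write $\mathcal R_\gamma(f)$ for its average over $y$. The natural error is $\mathcal R_0(f)$.

**Definition 2 (Pooled Classifier).** Fix $2\le w\le N/2$, and let $W=\{0,\dots,w-1\}^D$ and $k=w^D$. The *window* at $v\in V$ is $v+W$. Fix a partition of $V$ into *pools* of size at most $b\le n$. A *word* is a pair $i=(B,\sigma)$ of a pool $B$ and a pattern $\sigma\in\Sigma^W$. The *histogram* $\Pi(x)$ has entries
$$\Pi_{(B,\sigma)}(x)=\big|\{v\in B:\ x_{v+W}=\sigma\}\big|.$$
A classifier is *pooled* if it is a function of $\Pi(x)$. The *fibre* of $z$ is $F(z)=\{x:\Pi(x)=\Pi(z)\}$.

Consider any stack of stride-one convolutional layers with circular padding and total receptive field $W$, followed by average, max or any other symmetric pooling, followed by an arbitrary network. This is a pooled classifier. Conversely, $q^k$ indicator channels and sum pooling compute $\Pi$. *Global pooling* is the case of a single pool, as in bag-of-local-features networks [3] and $k$-mer classifiers for sequences.

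**Definition 3 (Regular Distribution).** Let $\mu$ have full support, and let $\mu_t(\cdot\mid x)$ be the law of pixel $t$ given all other pixels. Let $A_{ts}$ be the largest change in this law, in total variation, caused by changing pixel $s$. We call $\mu$ *$\kappa$-regular* if

- $\mu_t(\cdot\mid x)$ depends only on the neighbours of $t$;
- it gives every symbol probability at least $\kappa$;
- every row sum and column sum of $A$ is at most $1-\kappa$ (Dobrushin's condition).

Examples are a fixed template with independent pixel noise, and Ising and Potts textures at high temperature. We assume throughout that $\mu_0$ and $\mu_1$ are $\kappa$-regular. The positive constants $c,C$ depend only on $D,q,\kappa$ and may change from line to line.

Our results are stated in terms of
$$\Psi(\mu)=\sum_i\min\{\lambda_i,\sqrt{\lambda_i}\},\qquad\text{where }\lambda_i=\mathbb E_\mu\Pi_i(X).\tag{1}$$
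This is the order of the $\ell_1$ fluctuation the histogram would have if its entries were Poisson. We write $\Psi_y=\Psi(\mu_y)$ and $\Lambda=k\log(2b)$. The interesting range is $k=O(\log n)$, where $\Lambda$ is polylogarithmic in $n$.

### 2.1 Overfitting a single label

Our first result says that a pooled classifier cannot confine a wrong label to a small region.

**Theorem 1.** *Let $\delta\in(0,1/2]$ and*
$$\gamma_y=C\Lambda^3\Big(\Psi_y+\sqrt{n\log(m/\delta)}\Big).$$
*With probability at least $1-\delta$ over $\mathcal S_m$, the following holds for both classes $y$. Every pooled classifier $f$ that fits at least one mislabelled example from class $y$ has $\mathcal R_{\gamma_y}(f;y)\ge1-\delta$.*

The adversarial example is the closest point in the fibre of the mislabelled image. It does not depend on $f$, so it transfers to every network with the same patches and pools that fits that label.

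The theorem also applies to classifiers that do not interpolate. A pooled classifier with adversarial error below $(1-\delta)/2$ at radius $\max_y\gamma_y$ must reject *every* wrong label in the training set. This is an extreme form of the observation in [1] that robust training leaves noisy labels unfitted.

The proof is in Appendix A.1, and we describe the idea here. For uniform pixels, it is enough to count histograms, conclude that a typical fibre is not too small, and apply concentration of measure. For other distributions this can lose a polynomial factor, because it spreads the cost of matching rare words over all pixels. We instead sort the pixels by the rarest word they can affect. Pixels that affect rare words are few. Pixels that affect only common words are many, but they can produce few different histograms. Concentration applied to each group separately gives a contribution of $\tilde O(\Psi)$ from each.

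### 2.2 Benign overfitting and the optimal radius

Let $f_0$ be any pooled classifier, which we think of as the one we would use without noise. Suppose that the training images lie in distinct fibres. Define $\hat f$ to equal the training label on each of these fibres and to equal $f_0$ elsewhere. Then $\hat f$ is pooled and has no training error.

**Theorem 2.** *Let $\Psi=\min_y\Psi_y$ and $\xi=2\exp\big(-c\Psi^2/(k^5n)\big)$. With probability at least $1-m^2\xi$, the training images lie in distinct fibres and*
$$\mathcal R_\gamma(\hat f)\le\mathcal R_\gamma(f_0)+m\xi\qquad\text{for all }0\le\gamma\le c\Psi/k^{5/2}.$$

Since $\sum_i\lambda_i=n$ and $\lambda_i\le n(1-\kappa)^k$, we have $\Psi^2/n\ge\min\{n,(1-\kappa)^{-k}\}$. So if $k=\Theta(\log n)$ and $m$ is polynomial in $n$, then $m^2\xi\le\exp(-n^{\Omega(1)})$. In that case the overfitting is benign for the natural error, and Theorems 1 and 2 match up to polylogarithmic factors.

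A good $f_0$ usually exists. Suppose the classes are translation invariant and their single-pixel laws are at total variation distance $\tau>0$. Thresholding the number of pixels with values in a suitable set is a pooled classifier. By Fact A in the appendix, its adversarial error tends to zero for $\gamma\le(\tau/2-\varepsilon)n$. Any loss of robustness at sublinear radii is then caused by the noise.

**Corollary 3.** *Consider global pooling with $k/\log n\to\alpha\in(0,\infty)$. Let the pixels of class $y$ be i.i.d. with law $\nu_y$, where $\nu_0\neq\nu_1$ are fixed and have full support. Suppose $\eta m\to\infty$ and $m\le n^{O(1)}$, and put*
$$\beta=\min_{y}\ \min_{1/2\le\theta\le1}\Big\{\theta+\alpha\log\sum_{a\in\Sigma}\nu_y(a)^\theta\Big\}.$$
*For every $\varepsilon>0$, with probability $1-o(1)$:*

1. *some pooled interpolator has $\mathcal R_\gamma=o(1)$ at $\gamma=n^{\beta-\varepsilon}$;*
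2. *every pooled interpolator has $\mathcal R_\gamma\ge\frac12-o(1)$ at $\gamma=n^{\beta+\varepsilon}$.*

For a class with uniform pixels, $\Psi_y=\min\{n,\sqrt{nq^k}\}$. In general $\beta>1/2$, and $\beta<1$ exactly when $\alpha H(\nu_y)<1$ for some $y$, where $H$ is the Shannon entropy. Both results are proved in Appendix A.2.

### 2.3 A threshold in the receptive field

The entropy condition extends to dependent pixels and to local pooling. Let $\mu_0,\mu_1$ be translation invariant. Write $H_y$ for the entropy of the patch $X_W$ under $\mu_y$ and $\nu_y$ for the law of one pixel, and put
$$\Delta=\min_y\Big(1-\sum_a\nu_y(a)^2\Big).$$

**Theorem 4.** *Let all pools have size $b$, let $b\to\infty$, and suppose $\log m\le\sqrt n$. Fix $\varepsilon\in(0,1)$. Each of the following holds with probability $1-o(1)$.*

1. *If $H_y\le(1-\varepsilon)\log b$, then every pooled classifier that fits a mislabelled example from class $y$ has $\mathcal R_\gamma(f;y)=1-o(1)$ at $\gamma=nb^{-c\varepsilon^2}$.*
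2. *If $\min_yH_y\ge(1+\varepsilon)\log b$, then the training images lie in distinct fibres, and $\mathcal R_\gamma(\hat f)\le\mathcal R_\gamma(f_0)+o(1)$ for all $\gamma\le(\Delta-\varepsilon)n$.*
3. *If $\eta m\to\infty$, then every interpolator, pooled or not, has $\mathcal R_\gamma\ge\frac12-o(1)$ at $\gamma=(\Delta+\varepsilon)n$.*

Part 3 is the mechanism of [1], and it shows that the range in part 2 cannot be extended. Multiplying the patch entropy by a factor arbitrarily close to one therefore takes the tolerable radius from $o(n)$ to the limit that applies to all interpolators.

With global pooling, the classifier $\hat f$ in part 2 is exactly translation invariant. Translation invariance alone thus adds nothing to the cost of label noise in this model.

For part 2, we show that most patches are unique within their pool. An image can then be reassembled from its histogram with only $o(n)$ free choices, and so its fibre is too small to come near a test point. The details are in Appendix A.3.

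### 2.4 Perturbations of one grey level

The attacks above change few pixels, but may change them by a lot. For smaller patches this can be avoided.

**Theorem 5.** *Consider global pooling with $k\le\log n/\big(2^{D+3}\log(1/\kappa)\big)$ and $\log m\le n^{1/4}$, and let $n\to\infty$. With probability $1-o(1)$, every pooled classifier that fits a mislabelled example from class $y$ has the following property. A $1-o(1)$ fraction of class $y$ can be made misclassified by changing at most $n^{3/4}$ pixels, each by $\pm1$.*

The proof, in Appendix A.4, splits the attack of Theorem 1 into unit steps and carries out each step in a different part of the image.

## 3 Related Work

Belkin et al. [4] showed that interpolating noise makes adversarial examples dense as the sample grows. The quantitative bounds of [1, 2] need sample sizes of the order of a covering number. Both papers also construct special function classes to illustrate the role of inductive bias. Laws of robustness [5, 6] apply at moderate sample sizes, but they assume a bound on the size of the model and rely on it fitting many noisy labels. We need one noisy label and no size bound.

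Jacobsen et al. [7] related adversarial vulnerability to excessive invariance. Singla et al. [8] showed that shift invariance can shrink the margin of linear and kernel classifiers, and Daniely and Mehalel [9] found adversarial examples for random convolutional networks. These works do not involve label noise. That concentration of measure turns an error region into adversarial examples is known from [10, 11]. Here the error region is a single fibre, which can have probability $\exp(-n^{\Omega(1)})$.

Shotgun assembly asks whether a histogram determines the image [12, 13]. For uniform pixels, Ding and Liu [14] found the threshold $k=\log_qn$ when $D\ge2$, in contrast to $2\log_qn$ when $D=1$. Gaudio et al. [15] proved non-identifiability below the Shannon entropy threshold for non-uniform i.i.d. pixels and $D\geq 2$. Knowing that a fibre has more than one element does not tell us how close it comes to an independent image, which is the quantity we determine. Our threshold is also the same for every $D$.

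We borrow two ideas from that literature: counting the histograms produced by well-separated pixels [14], and extending an image along unique overlaps [13, 14]. Solving the Poisson equation of a Gibbs sampler is a standard tool [16], and sums of the form (1) are familiar from the $\ell_1$ error of empirical distributions [17].

## 4 Conclusion

For networks that pool local features, the harm from memorising noise can come from one example. Whether it does is decided by comparing the entropy of a patch with the logarithm of the pooling area, and more width or depth cannot change the outcome.

Our results have limits. The critical receptive field is logarithmic, so they concern early pooling and bag-of-features models more than deep networks with large receptive fields. They assume discrete, weakly dependent pixels, and they show that attacks exist without giving an efficient algorithm. We have not determined the radius as a fraction of $n$ at the threshold itself, nor whether Theorem 5 holds all the way up to the threshold.

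## A Proofs for Section 2

Let $\mu$ be $\kappa$-regular. We use the following standard consequences of Definition 3.

- Given any pixels outside a set $S$, each pattern on $S$ has probability between $\kappa^{|S|}$ and $(1-\kappa)^{|S|}$.
- Changing one symbol of a pattern changes its probability by a factor of at most $1/\kappa$.
- The law on $S$ given all other pixels depends only on the neighbours of $S$. Disjoint blocks with no neighbouring pixels between them are independent given the rest.

We also use two published inequalities that hold under Dobrushin's condition.

**Fact A** ([18]; [16, Theorem 4.3]). *If changing pixel $t$ changes $g$ by at most $L_t$, then*
$$\mathbb P[|g-\mathbb Eg|\ge r]\le2\exp\Big(-cr^2\Big/\sum_tL_t^2\Big).$$

**Fact B** ([19]). *$\operatorname{Var}g\le\kappa^{-1}\sum_t\mathbb E\operatorname{Var}_tg$, where $\operatorname{Var}_t$ is the variance given all pixels other than $t$.*

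Lipschitz constants refer to the Hamming distance.

### A.1 Proof of Theorem 1

*Proof of Theorem 1.* Apply Lemma 7 below, with failure probability $\delta/m$, to each training image and its true class. With probability at least $1-\delta$, every training image $z$ of class $y$ satisfies $\mathbb E_{X\sim\mu_y}d(X,F(z))\le\gamma_y/2$, provided $C$ is large enough.

The function $d(\cdot,F(z))$ is 1-Lipschitz. By Fact A it is at most $\gamma_y$ with $\mu_y$-probability at least $1-\delta$. A pooled classifier with $f(z)=1-y$ equals $1-y$ on all of $F(z)$. ∎

Colour $V$ greedily with $L=(2w+1)^D\le3^Dk$ colours, so that distinct pixels of the same colour are at distance more than $w$. Call the colour classes $V_1,\dots,V_L$. No window contains two pixels of $V_\ell$, and these pixels are independent given the rest. Let $T_\ell g$ be the conditional expectation of $g$ given the pixels outside $V_\ell$.

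**Lemma 6.** *For every 1-Lipschitz $g$ there is a $(1/\kappa)$-Lipschitz $u$ such that $\mathbb Eg-g=\sum_\ell(T_\ell u-u)$.*

*Proof.* Let $h$ be 1-Lipschitz, and let $x,x'$ differ only at $s$. If $s\in V_\ell$, then $T_\ell h(x)=T_\ell h(x')$. Otherwise, coupling the pixels of $V_\ell$ optimally gives
$$|T_\ell h(x)-T_\ell h(x')|\le1+\sum_{t\in V_\ell}A_{ts}.$$
Summing over $\ell$ gives at most $L-\kappa$. Hence $T=L^{-1}\sum_\ell T_\ell$ multiplies Lipschitz constants by at most $1-\kappa/L$. It also preserves means. Therefore
$$u=L^{-1}\sum_{r\ge0}T^r(g-\mathbb Eg)$$
converges, is $(1/\kappa)$-Lipschitz, and satisfies $L(Tu-u)=\mathbb Eg-g$. ∎

**Lemma 7.** *Let $X,Z\sim\mu$ be independent, let $\Psi=\Psi(\mu)$, and let $\delta\le1/2$. With probability at least $1-\delta$ over $Z$,*
$$\mathbb E_Xd(X,F(Z))\le C\Lambda^3\Big(\Psi+\sqrt{n\log(1/\delta)}\Big).$$

*Proof.* For each attainable histogram $\pi$, let $u_\pi$ be given by Lemma 6 for $g=d(\cdot,\Pi^{-1}(\pi))$. Since $Z$ lies in its own fibre,
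$$\mathbb E_Xd(X,F(Z))=\sum_\ell(T_\ell u_\pi-u_\pi)(Z)\qquad\text{at }\pi=\Pi(Z).\tag{2}$$
The difficulty is that $\pi$ depends on $Z$. Put $J=\lfloor\log_2b\rfloor+1$ and $\tau=\log(5LJ/\delta)$.

**Levels.** For a pixel $t$, consider all words shown by windows containing $t$, either in $Z$ or after changing pixel $t$. Let $\rho_t$ be the smallest $\lambda_i$ among these words. Give $t$ level $0$ if $\rho_t<1$, and level $j\in\{1,\dots,J\}$ if $2^{j-1}\le\rho_t<2^j$. This covers all cases because $\lambda_i\le b<2^J$.

Let $S_{\ell j}$ be the set of pixels of colour $\ell$ and level $j$. It is determined by $Z$ outside $V_\ell$. Put
$$M_j=\sum_\ell|S_{\ell j}|,\qquad K_j=|\{i:\lambda_i\ge2^{j-1}\}|.$$
By (1), $K_j\le2^{-(j-1)/2}\Psi$ for $j\ge1$.

**Few pixels have a low level.** Let $Q_j$ be the number of windows of $Z$ whose word has $\lambda_i<2^j/\kappa$. Changing one symbol changes $\lambda_i$ by a factor of at most $1/\kappa$. So every pixel of level $j$ lies in such a window, and $M_j\le kQ_j$. Moreover,
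$$\mathbb EQ_j=\sum_{i:\ \lambda_i<2^j/\kappa}\lambda_i\le(2^j/\kappa)^{1/2}\Psi,$$
and $Q_j$ is $k$-Lipschitz. Put $\Psi'=\Psi+k\sqrt{n\tau}$. By Fact A, outside an event of probability $2(J+1)e^{-\tau}$ we have $M_j\le Ck2^{j/2}\Psi'$ for all $j$. In particular,
$$M_0\le Ck\Psi',\qquad M_jK_j\le Ck\Psi'^2\quad(1\le j\le J).\tag{3}$$

**Pixels of a high level produce few histograms.** Fix $\ell$ and condition on $Z$ outside $V_\ell$. The pixels of $V_\ell$ are now independent. Let $E_j$ denote averaging over those in $S_{\ell j}$, and set $u_{\pi,0}=u_\pi$ and $u_{\pi,j+1}=E_ju_{\pi,j}$. Each $u_{\pi,j}$ is $(1/\kappa)$-Lipschitz in the pixels of $V_\ell$, and
$$T_\ell u_\pi-u_\pi=\sum_{j=0}^J(E_ju_{\pi,j}-u_{\pi,j}).$$
The term $j=0$ is at most $|S_{\ell0}|/\kappa$.

For $j\ge1$, condition also on $Z$ in $V_\ell\setminus S_{\ell j}$. A window meeting $S_{\ell j}$ contains exactly one pixel of $V_\ell$. Whatever the value of that pixel, the window shows a word with $\lambda_i\ge2^{j-1}$. The counts of all other words are therefore fixed, and $\Pi(Z)$ ranges over a fixed set of at most $(b+1)^{K_j}\le e^{JK_j}$ histograms.

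Apply McDiarmid's inequality to $u_{\pi,j}$ for each of these histograms, and take a union bound. With conditional probability at least $1-e^{-\tau}$,
$$(E_ju_{\pi,j}-u_{\pi,j})(Z)\le\kappa^{-1}\sqrt{|S_{\ell j}|\,(JK_j+\tau)}\tag{4}$$
for all of them, and so for $\pi=\Pi(Z)$.

**Summing.** With probability at least $1-5LJe^{-\tau}=1-\delta$, both (3) and (4) hold for all $\ell$ and $j$. By (2) and Cauchy–Schwarz,
$$\kappa\,\mathbb E_Xd(X,F(Z))\le M_0+\sum_{j=1}^J\sqrt{LJM_jK_j}+\sqrt{LJn\tau}\le CkJ^{3/2}\Psi'.$$
The lemma follows because $kJ\le C\Lambda$ and $\tau\le C\Lambda\log(1/\delta)$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* By Lemma 8 below and Fact A, a fresh image from either class is within distance $c\Psi/k^{5/2}$ of a given fibre with probability at most $\xi$. In particular, two independent training images share a fibre with probability at most $\xi$.

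If a test image is at distance more than $\gamma$ from all $m$ training fibres, then $\hat f=f_0$ on the ball of radius $\gamma$ around it. Union bounds give both claims. ∎

**Lemma 8.** *For every image $z$, we have $\mathbb E_{X\sim\mu}d(X,F(z))\ge c\Psi(\mu)/k^{5/2}$.*

*Proof.* Changing one pixel changes $\Pi$ by at most $2k$ in $\ell_1$. It therefore suffices to show, for every word $i=(B,\sigma)$ and every real $r$, that
$$\mathbb E|\Pi_i(X)-r|\ge ck^{-3/2}\min\{\lambda_i,\sqrt{\lambda_i}\}.\tag{5}$$

Colour $V$ with $(4w+1)^D\le5^Dk$ colours so that distinct positions of the same colour are more than $2w$ apart. Some colour class meets $B$ in a set $U$ with
$$\sum_{v\in U}\mathbb P[X_{v+W}=\sigma]\ge\lambda_i/(5^Dk).$$
For $v\in U$, let $\Gamma_v=\{v,\ v+(w-1)\mathbf 1\}$ be two opposite corners of the window at $v$. Different sets $\Gamma_v$ are more than $w$ apart.

Condition on $X$ outside $\bigcup_{v\in U}\Gamma_v$. The pairs $X_{\Gamma_v}$ become independent, and each takes every value with probability at least $\kappa^2$. No window meets two of the sets, so
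$$\Pi_i(X)=\text{const}+\sum_{v\in U}\phi_v(X_{\Gamma_v})$$
for integer-valued functions $\phi_v$.

Call $v$ *ready* if $X$ agrees with $\sigma$ on $(v+W)\setminus\Gamma_v$, and let $R$ be the number of ready $v\in U$. Since $N\ge2w$, the only window containing both pixels of $\Gamma_v$ is $v+W$. So for ready $v$, the function $\phi_v$ is the indicator of one pair of symbols plus two functions of one symbol each. It has a nonzero mixed difference, and hence is not constant.

Let $X'$ be a conditionally independent copy of $X$. The variables $\phi_v(X_{\Gamma_v})-\phi_v(X'_{\Gamma_v})$ are conditionally independent, symmetric and integer-valued. For ready $v$, each is nonzero with probability at least $\kappa^4$. Let $G\le R$ be the number of ready $v$ for which this happens. By Khintchine's inequality and $\sqrt G\ge G/\sqrt R$ (for $R>0$),
$$2\,\mathbb E|\Pi_i(X)-r|\ge\mathbb E|\Pi_i(X)-\Pi_i(X')|\ge c\,\mathbb E\sqrt G\ge c\kappa^4\,\mathbb E\sqrt R.$$

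Put $\rho=\mathbb ER$, so that $\rho\ge\lambda_i/(5^Dk)$. The variable $R$ is a sum of indicators that depend on disjoint sets of at most $k$ pixels. The variance of an indicator is at most its mean, so Fact B gives $\operatorname{Var}R\le k\rho/\kappa$. By Hölder's inequality,
$$\mathbb E\sqrt R\ge\frac{\rho^{3/2}}{(\mathbb ER^2)^{1/2}}\ge\frac{\rho}{\sqrt{\rho+k/\kappa}}.$$
The right side increases with $\rho$. Substituting the lower bound on $\rho$ gives (5). ∎

*Proof of Corollary 3.* Fix a class with pixel law $\nu$, and let $\varphi(\theta)=\theta+\alpha\log\sum_a\nu(a)^\theta$. Let $\theta$ minimise $\varphi$ on $[1/2,1]$, and let $\nu_\theta$ be the law proportional to $\nu^\theta$. Since $\lambda_\sigma=n\prod_t\nu(\sigma_t)$,
$$\Psi=n^{\varphi(\theta)+o(1)}\ \mathbb E_{\sigma\sim\nu_\theta^{\otimes k}}\min\{\lambda_\sigma^{1-\theta},\lambda_\sigma^{1/2-\theta}\}.$$
The minimum inside the expectation is at most one.

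By the law of large numbers, $\log\lambda_\sigma/\log n\to\varphi'(\theta)$ in probability under $\nu_\theta^{\otimes k}$. This derivative is zero if $\theta$ is interior, nonnegative if $\theta=1/2$, and nonpositive if $\theta=1$. In each case the expectation is $n^{-o(1)}$, so $\Psi=n^{\varphi(\theta)+o(1)}$. Also $\varphi(\theta)>1/2$.

Part 1 now follows from Theorem 2, with the counting classifier $f_0$ of Section 2.2. Part 2 follows from Theorem 1 with $\delta=1/n$, since both classes contain a mislabelled example with probability $1-o(1)$. ∎

### A.3 Proof of Theorem 4

*Proof of Theorem 4.* **Part 1.** Let $p$ be the law of $X_W$ under $\mu_y$. Then $\lambda_{(B,\sigma)}=bp(\sigma)$, so
$$\Psi_y=n\,\mathbb E\min\{1,(b\,p(X_W))^{-1/2}\}.$$
Since $H_y\ge k\log\frac1{1-\kappa}$, we have $k\le C\log b$.

The function $-\log p(X_W)$ has mean $H_y$, depends on $k$ pixels, and is $\log(1/\kappa)$-Lipschitz. By Fact A it exceeds $(1-\varepsilon/2)\log b$ with probability at most $2b^{-c\varepsilon^2}$. Hence
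$$\Psi_y\le n\big(b^{-\varepsilon/4}+2b^{-c\varepsilon^2}\big).$$
Apply Theorem 1 with $\delta=1/b$, noting that $\Lambda\le C\log^2b$ and $\sqrt{n\log(mb)}\le Cnb^{-1/4}$.

**Part 2.** Use Lemma 9 below, Fact A and a union bound over the $m\le e^{\sqrt n}$ training images. With probability $1-o(1)$, every training image has a fibre of size $e^{o(n)}$, and has symbol frequencies within $n^{-1/8}$ of the pixel law of its class.

All images in a fibre have the same symbol frequencies. So if $z$ lies in the fibre of a training image of class $y'$, and $X\sim\mu_y$, then
$$\mathbb E\,d(X,z)=\sum_t\big(1-\nu_y(z_t)\big)=n\big(1-\langle\nu_y,\nu_{y'}\rangle+o(1)\big)\ge(\Delta-o(1))n.\tag{6}$$
The last step is Cauchy–Schwarz.

By Fact A, the probability that $X$ is within $(\Delta-\varepsilon)n$ of some training fibre is at most $me^{o(n)}e^{-c\varepsilon^2n}=o(1)$. A fibre of size $e^{o(n)}$ has probability at most $e^{o(n)}(1-\kappa)^n$, so the training fibres are distinct with probability $1-o(1)$. We conclude as in Theorem 2.

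**Part 3.** Let $y$ attain the minimum in $\Delta$. With probability $1-o(1)$ there is a mislabelled example $z$ from class $y$, and the first such example has symbol frequencies $\nu_y+o(1)$. As in (6), $\mathbb E_{X\sim\mu_y}d(X,z)=(\Delta+o(1))n$. By Fact A, a $1-o(1)$ fraction of class $y$ lies within $(\Delta+\varepsilon)n$ of $z$. ∎

**Lemma 9.** *Let $\mu$ be translation invariant with patch entropy at least $(1+\varepsilon)\log b$, and let $Z\sim\mu$. As $b\to\infty$, we have $\log|F(Z)|=o(n)$ with probability at least $1-\exp(-n^{2/3})$.*

*Proof.* Decreasing $w$ only enlarges fibres. We may therefore take the smallest $w$ that satisfies the entropy condition. The patch entropy lies between $k\log\frac1{1-\kappa}$ and $k\log q$, so now $c\log b\le k\le C\log b$.

Let $W^\circ=W\setminus\{(w-1)\mathbf 1\}$. The *stem* of a position $v$ is the pair consisting of its pool and the pattern on $v+W^\circ$. Let $G(z)$ be the number of positions whose stem also occurs at another position. This is a function of $\Pi(z)$.

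**Reassembly.** Identify $V$ with $\{0,\dots,N-1\}^D$, and build an element of $F(z)$ in lexicographic order. At most $Dwn/N=o(n)$ pixels have a coordinate below $w-1$. Every other pixel is the last corner of a window whose stem has already been built. If that stem has count one in the histogram, the pixel is determined. So each element of $F(z)$ is reached after at most $G(z)+o(n)$ choices among $q$ symbols, and
$$|F(z)|\le q^{G(z)+o(n)}.$$

**Repeated stems.** Fix $v$, and let $p^\circ$ be the law of $Z_{W^\circ}$. Its entropy is at least $(1+\varepsilon)\log b-\log q$. As in part 1, the pattern $\sigma=Z_{v+W^\circ}$ satisfies $p^\circ(\sigma)\le b^{-1-\varepsilon/2}$ except with probability $2b^{-c\varepsilon^2}$.

Suppose first that the window at $v'$ is disjoint from the window at $v$. Let $\partial$ be the set of outside neighbours of $v'+W^\circ$, so that $|\partial|\le Cw^{D-1}=o(\log b)$. Every pattern on $\partial$ has probability at least $\kappa^{|\partial|}$. By the Markov property,
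$$\mathbb P[Z_{v'+W^\circ}=\sigma\mid Z_{v+W^\circ}=\sigma]\le\kappa^{-|\partial|}p^\circ(\sigma)=b^{o(1)}p^\circ(\sigma).$$
When $p^\circ(\sigma)\le b^{-1-\varepsilon/2}$, the sum of this over the at most $b$ such positions in the pool of $v$ is at most $b^{-\varepsilon/2+o(1)}$.

There are at most $2^Dk$ positions $v'\neq v$ whose windows overlap the window at $v$. For each, the two windows lie in a box of side $2w-1<N$. Reveal this box in lexicographic order. Equality of the two patterns forces each of $k-1$ distinct pixels to equal an earlier pixel. This has probability at most $(1-\kappa)^{k-1}\le b^{-c}$.

Altogether, $\mathbb EG\le nb^{-c\varepsilon^2}$ for large $b$, and we may take $c\le1/10$ here. The function $G$ is $2k$-Lipschitz. By Fact A and $b\le n$, we have $G\le2nb^{-c\varepsilon^2}=o(n)$ except with probability $\exp(-n^{2/3})$. ∎

### A.4 Proof of Theorem 5

*Proof.* Since $\kappa\le1/q$, the assumption on $k$ gives $q^{2^Dk}\le\kappa^{-2^Dk}\le n^{1/8}$. By Cauchy–Schwarz, $\Psi_y\le\sqrt{nq^k}\le n^{5/8}$.

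Apply the proof of Theorem 1 with $\delta=1/n$. With probability $1-o(1)$, for every training image $z$ of class $y$, a $1-o(1)$ fraction of the images $x\sim\mu_y$ are within distance $n^{2/3}$ of some $z'\in F(z)$. Go from $x$ to $z'$ in at most $qn^{2/3}\le n^{3/4}$ steps, each changing one pixel by $\pm1$. With global pooling, the change in $\Pi$ at a step depends only on its sign and on the current pattern in the box of side $2w-1$ centred at the changed pixel.

Fix at least $n/(4^Dk)$ disjoint boxes of side $2w-1$ in $V$. Given the preceding boxes, each box of $x$ shows any given pattern with probability at least $\kappa^{2^Dk}\ge n^{-1/8}$. There are at most $n^{1/8}$ patterns. By a Chernoff bound, with probability $1-o(1)$ every pattern appears in at least $n^{3/4}$ of these boxes.

Now return to the original image $x$. For each step, choose an unused box that shows the pattern of that step, and make the same change at its centre. Every window containing a centre lies inside its box, so the changes in $\Pi$ add up. The resulting image $x'$ has $\Pi(x')=\Pi(z')=\Pi(z)$, and it differs from $x$ by $\pm1$ in at most $n^{3/4}$ pixels. Every pooled classifier gives $x'$ the same label as $z$. ∎
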